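\documentclass[final,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}

\title{A One-Step Analysis of Distributed Optimization Under Adversarial Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Sundaram and Gharesifard on distributed optimization with local filtering. The theorem states that in a sufficiently robust network, the non-adversarial nodes reach consensus and approach the convex hull of their local minimizers. We first show that a weighted sum of gaps between the sorted states contracts at every time-step, up to a term proportional to the step-size. This proves consensus for malicious and Byzantine adversaries at once, without products of stochastic matrices and without following sets of nodes over time. We then obtain convergence to the convex hull from a single inequality for the largest state. This second argument needs neither consensus nor robustness of the network.
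\end{abstract}

\section{Introduction}\label{sec:intro}

In {\it distributed optimization}, each node of a network holds a convex function, and the nodes look for a minimizer of the sum by alternating local averaging with subgradient steps \cite{NO,NOP}. One misbehaving node can steer such a protocol to any value it likes. As a defense, Sundaram and Gharesifard \cite{SG} proposed the {\it Local Filtering (LF) dynamics}, in which each node ignores the most extreme values that it receives. Their main theorem shows that on robust graphs, the regular nodes then reach consensus and approach the convex hull of their own minimizers. Su and Vaidya \cite{SV} obtained related guarantees under different assumptions.

The proofs of consensus that we know for these dynamics follow one of two routes. The first, based on \cite{V}, rewrites each surviving adversarial value as a combination of regular values. One shows that the resulting stochastic matrices have rooted graphs, and then appeals to the convergence of their products \cite{CMA} and to a perturbation estimate \cite{NOP}. This route is taken for Byzantine adversaries in \cite{SG}, and a matrix representation also underlies the later framework of \cite{KS}. The second route follows the sets of nodes with nearly extreme values through a window of time-steps, until one of the sets is empty \cite{ZS,VTL,LZKS}. It is adapted in \cite{SG} to treat malicious adversaries. Convergence to the convex hull is then deduced in \cite{SG} from consensus, by contradiction. The purpose of this paper is to replace all of these arguments by two inequalities, each involving only the time-steps $t$ and $t+1$.

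\subsection*{Statement of Contributions}

Our first contribution is a one-step proof of consensus. Sort the regular states, let $D$ be their range, and let $D_k$ be the largest difference between two states that are $k$ places apart. We show that
$$
D_k(t+1)\le \eta D_{k-1}(t)+(1-\eta)D(t)+2L\alpha_t,
$$
where $\eta$ is a lower bound on the weights, $L$ bounds the subgradients, and $\alpha_t$ is the step-size. Summing with weights $\eta^{-k}$ gives a Lyapunov function that serves for both adversary models.

The way we use robustness (Lemma~\ref{lem:cross}) comes from \cite{ZS,LZKS}. Geometrically weighted sums of sorted states were used by Hendrickx and Tsitsiklis \cite{HT}. Closest to our argument is the work of Chazelle \cite{C}, who bounds each new sorted state in terms of the old states of adjacent rank, and weights each gap geometrically in the difference of ranks. Both \cite{HT} and \cite{C} concern cut-balanced systems, in which influence across a cut is reciprocal. Under local filtering, influence is guaranteed at only one of the two ends of a gap, and the adversaries can affect which one. Our observation is that one end is enough, provided that only the {\it largest} gap is recorded for each difference of ranks.

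Our second contribution is a direct proof of convergence to the convex hull, valid on every graph. The idea of separating convergence to a region from consensus is not new. It appears in \cite{KXS} for a distance-based filter, and in \cite{KS} for strongly convex functions. For the LF dynamics it yields the convex hull itself in a few lines.

No result from the literature is used in our proofs, beyond elementary properties of convex functions on the real line.

\subsection*{Organization}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:review} recalls the dynamics and the theorem of \cite{SG}. We prove the statements on consensus in Section~\ref{sec:consensus} and the safety guarantee in Section~\ref{sec:safety}. Section~\ref{sec:future} closes with some questions.

\section{Notation and Terminology}\label{sec:notation}

Let $\G=(V,\E)$ be a directed graph on $V=\{v_1,\ldots,v_n\}$. Node $v_j$ is an {\it in-neighbor} of $v_i$ if $(v_j,v_i)\in\E$, in which case $v_i$ receives values from $v_j$. For $S\subseteq V$, let $\X^r(S)$ be the set of nodes of $S$ that have at least $r$ in-neighbors outside $S$. We write $\partial f(x)$ for the subdifferential of a convex function $f:\real\to\real$ at $x$. Time is indexed by $t=0,1,2,\ldots$, and $F$ is a nonnegative integer.

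\begin{definition}[Robust graphs \cite{ZS,LZKS}]\label{def:robust}
The graph $\G$ is {\it $r$-robust} if $\X^r(S_1)\cup\X^r(S_2)\neq\emptyset$ whenever $S_1,S_2\subset V$ are disjoint and nonempty. It is {\it $(r,s)$-robust} if every such pair satisfies $\X^r(S_1)=S_1$, or $\X^r(S_2)=S_2$, or $|\X^r(S_1)|+|\X^r(S_2)|\ge s$.
\end{definition}

\section{Review of the Local Filtering Dynamics}\label{sec:review}

\subsection{Adversary Model}

The set $V$ is split into a set $\R$ of $N\ge1$ {\it regular} nodes, which follow the protocol, and a set $\A$ of {\it adversarial} nodes, which send arbitrary real numbers. The set $\A$ is {\it $F$-total} if $|\A|\le F$, and {\it $F$-local} if no regular node has more than $F$ in-neighbors in $\A$. A {\it malicious} node $v_j$ sends one value $x_j(t)$ to all of its recipients at time-step $t$, whereas a {\it Byzantine} node may choose a separate value for each. We assume throughout that $\A$ is $F$-local; this includes the $F$-total case. Consensus will require the following.

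\begin{assumption}[Robustness]\label{as:robust}
At least one of the following holds:
\begin{enumerate}
\item $\A$ is an $F$-total set of malicious nodes, and $\G$ is $(F+1,F+1)$-robust;
\item $\A$ is an $F$-local set of Byzantine nodes, and $\G$ is $(2F+1)$-robust.
\end{enumerate}
\end{assumption}

\subsection{The Protocol and Its Guarantees}

Each regular node $v_i$ has a state $x_i(t)\in\real$ and a convex function $f_i:\real\to\real$ whose subgradients are bounded in magnitude by $L$. Fix $\eta\in(0,1]$ and step-sizes $\alpha_t\ge0$. At time-step $t$, node $v_i$ sends out $x_i(t)$, receives one value from each in-neighbor, and proceeds as follows.
\begin{enumerate}
\item Among the received values strictly above $x_i(t)$, it discards the $F$ largest, or all of them if there are fewer than $F$. Among those strictly below $x_i(t)$, it likewise discards the $F$ smallest. We say that $v_i$ {\it uses} its own state and the received values that remain.
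\item It forms a convex combination $y_i(t)$ of the values that it uses, giving each a weight of at least $\eta$.
\item It picks $d_i(t)\in\partial f_i(y_i(t))$ and sets
\begin{equation}\label{eq:LF}
x_i(t+1)=y_i(t)-\alpha_t d_i(t).
\end{equation}
\end{enumerate}
Subject to these rules, the initial states, weights, subgradients, tie-breaking and adversarial values are arbitrary. Define
$$
m(t)\triangleq\min_{v_i\in\R}x_i(t),\qquad M(t)\triangleq\max_{v_i\in\R}x_i(t),
$$
and $D(t)\triangleq M(t)-m(t)$. The regular nodes {\it reach consensus} if $D(t)\to0$. When each regular function has a minimizer, we let $\underline{M}$ and $\overline{M}$ be the infimum and supremum of $\bigcup_{v_i\in\R}\arg\min f_i$.

The result that we prove combines Theorems 6.1, 6.4 and 7.1 of \cite{SG}.

\begin{theorem}[Sundaram and Gharesifard]\label{thm:main}
Suppose the regular nodes run the LF dynamics \eqref{eq:LF} with $\alpha_t\to0$.
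\begin{enumerate}
\item Under Assumption~\ref{as:robust}, the regular nodes reach consensus.
\item If $\G$ is not $(F+1,F+1)$-robust, then consensus fails for some $F$-total set of malicious nodes, local functions and initial states.
\item Under Assumption~\ref{as:robust}, if $\sum_t\alpha_t=\infty$ and each regular function has a minimizer, then for all $v_i\in\R$,
\begin{equation}\label{eq:safe}
\underline{M}\le\liminf_{t\to\infty}x_i(t)\le\limsup_{t\to\infty}x_i(t)\le\overline{M}.
\end{equation}
\end{enumerate}
\end{theorem}

In \cite[Theorem 6.1]{SG}, consensus is expressed by saying that all regular states approach some time-varying convex combination of those states. This follows from part (i), since every such combination is within $D(t)$ of every regular state.

\subsection{A Bound on a Single Update}

We begin with a standard property of the filter (cf.~\cite{LZKS,SG}).

\begin{lemma}\label{lem:update}
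Suppose a regular node $v_i$ uses the value $u$ at time-step $t$. Then $u$ and $y_i(t)$ lie in $[m(t),M(t)]$, and
\begin{align}
x_i(t+1)&\ge\eta u+(1-\eta)m(t)-L\alpha_t,\label{eq:lower}\\
x_i(t+1)&\le\eta u+(1-\eta)M(t)+L\alpha_t.\label{eq:upper}
\end{align}
\end{lemma}

\begin{IEEEproof}
Only adversaries send values above $M(t)$, so $v_i$ receives at most $F$ such values. They exceed $x_i(t)$ and all other received values, and are therefore discarded. By symmetry, so are the values below $m(t)$. Hence all used values, and their convex combination $y_i(t)$, lie in $[m(t),M(t)]$. Since $u$ has weight at least $\eta$, the quantity $y_i(t)-\eta u$ is a combination of used values with nonnegative weights summing to $1-\eta$. Together with $|d_i(t)|\le L$, this gives both bounds.
\end{IEEEproof}

\section{Convergence to Consensus}\label{sec:consensus}

\subsection{Sufficiency Under Both Adversary Models}

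Assumption~\ref{as:robust} enters the proof only through the next lemma.

\begin{lemma}\label{lem:cross}
Suppose Assumption~\ref{as:robust} holds, and let $m(t)\le a<b\le M(t)$. Then at time-step $t$, either some regular node with state at most $a$ uses a value above $a$, or some regular node with state at least $b$ uses a value below $b$.
\end{lemma}

\begin{IEEEproof}
A node discards at most $F$ values on each side of its own state. It thus suffices to find a regular node with state at most $a$ that receives $F+1$ values above $a$, or one with state at least $b$ that receives $F+1$ values below $b$.

In case (i) of the assumption, take
$$
S_1=\{v_j\mid x_j(t)\le a\},\quad S_2=\{v_j\mid x_j(t)\ge b\},
$$
with $v_j$ ranging over $V$. These sets are disjoint and each contains a regular node. Since $|\A|\le F$, each of the three alternatives in Definition~\ref{def:robust} puts a regular node in $\X^{F+1}(S_1)\cup\X^{F+1}(S_2)$. This node is as required.

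In case (ii), define $S_1$ and $S_2$ in the same way with $v_j$ ranging over $\R$. Some node in one of these sets has at least $2F+1$ in-neighbors outside its set. At least $F+1$ of them are regular, so this node is as required.
\end{IEEEproof}

Let $z_1(t)\le\cdots\le z_N(t)$ be the regular states in sorted order. For $0\le k\le N-1$, define
$$
D_k(t)\triangleq\max_{1\le p\le N-k}\big(z_{p+k}(t)-z_p(t)\big).
$$
Note that $0=D_0(t)\le D_k(t)\le D_{N-1}(t)=D(t)$. The following result is the heart of the proof.

\begin{proposition}\label{prop:gap}
Under Assumption~\ref{as:robust}, for all $t$ and all $1\le k\le N-1$,
\begin{equation}\label{eq:gap}
D_k(t+1)\le\eta D_{k-1}(t)+(1-\eta)D(t)+2L\alpha_t.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Choose ranks $p$ and $q=p+k$ that attain $D_k(t+1)$, and define $a,b\in\real$ by
\begin{align*}
z_p(t+1)&=\eta a+(1-\eta)m(t)-L\alpha_t,\\
z_q(t+1)&=\eta b+(1-\eta)M(t)+L\alpha_t.
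\end{align*}
Subtracting, we see that \eqref{eq:gap} is equivalent to $b-a\le D_{k-1}(t)$. We may thus assume that $a<b$.

Let $P$ and $Q$ be the sets of regular nodes with ranks $1,\ldots,p$ and $q,\ldots,N$, respectively, at time-step $t+1$ (with ties broken arbitrarily). By \eqref{eq:lower}, every value used by a node of $P$ at time-step $t$ is at most $a$. By \eqref{eq:upper}, every value used by a node of $Q$ is at least $b$. Since each node uses its own state,
$$
z_p(t)\le a<b\le z_q(t).
$$
Lemma~\ref{lem:cross} now supplies either a regular node outside $P$ with state at most $a$, or a regular node outside $Q$ with state at least $b$. In the first case $z_{p+1}(t)\le a$, so $b-a\le z_q(t)-z_{p+1}(t)$. In the second case $z_{q-1}(t)\ge b$, so $b-a\le z_{q-1}(t)-z_p(t)$. Both differences are at most $D_{k-1}(t)$.
\end{IEEEproof}

It remains to add these inequalities.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
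We may assume $N\ge2$. Set
$$
W(t)\triangleq\sum_{k=1}^{N-1}\eta^{-k}D_k(t),\qquad C\triangleq\sum_{k=1}^{N-1}\eta^{-k}\ge1,
$$
so that $D(t)\le W(t)\le CD(t)$. Multiply \eqref{eq:gap} by $\eta^{-k}$ and sum over $k$. The first terms on the right add up to $W(t)-\eta^{1-N}D(t)$, and $(1-\eta)C=\eta^{1-N}-1$. Hence
\begin{align}
W(t+1)&\le W(t)-D(t)+2CL\alpha_t\label{eq:lyap}\\
&\le(1-1/C)W(t)+2CL\alpha_t.\nonumber
\end{align}
Given $\epsilon>0$, choose $T$ with $\alpha_t\le\epsilon$ for all $t\ge T$. Then
$$
W(t)\le(1-1/C)^{t-T}W(T)+2C^2L\epsilon
$$
for all $t>T$. As $\epsilon$ is arbitrary, $W(t)\to0$, and so $D(t)\to0$.
\end{IEEEproof}

\begin{remark}
The most elementary earlier argument that we know is that of \cite{ZS,LZKS}, extended to gradient terms in \cite[Proposition 6.3]{SG}. It also gains one node from each use of robustness, but does so over a window of $N$ time-steps with a sequence of moving thresholds. One must check that two families of level sets stay disjoint, that neither gains regular nodes, that one of them loses a regular node at each step, and that an emptied set stays empty. The Coq formalization \cite{TTJKP} documents much of this bookkeeping in the absence of gradients. With gradients, one must also bound the drift of $m(t)$ and $M(t)$ across the window. These steps do not arise above, because the index $k$ does the counting.
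\end{remark}

\begin{remark}
Summing \eqref{eq:lyap} over time gives the explicit bound
$$
\sum_{t=0}^{T}D(t)\le C\Big(D(0)+2L\sum_{t=0}^{T}\alpha_t\Big)
$$
for arbitrary nonnegative step-sizes. Moreover, \eqref{eq:lyap} involves only the graph at time-step $t$. The proof therefore applies unchanged to time-varying graphs that satisfy Assumption~\ref{as:robust} at each time-step, with $\A$ fixed.
\end{remark}

\subsection{Necessity Under $F$-total Malicious Adversaries}

For the converse we use the construction of \cite{LZKS,SG}, with one function shared by all nodes.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $S_1,S_2$ be a pair that violates $(F+1,F+1)$-robustness, and take $\A=\X^{F+1}(S_1)\cup\X^{F+1}(S_2)$. Then $|\A|\le F$, and each of $S_1$ and $S_2$ contains a regular node. Give every node the function $f(x)=\max\{0,|x|-2\}$, whose only subgradient on $[0,1]$ is zero. Start the nodes of $S_1$ at $0$ and all other nodes at $1$, and let the adversaries send their initial values forever.

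Suppose that at time-step $t$ all states are in $[0,1]$, with $S_1$ at $0$ and $S_2$ at $1$. Then $x_i(t+1)=y_i(t)\in[0,1]$ for every regular node. A regular node in $S_1\cup S_2$ receives at most $F$ values different from its own, discards all of them, and keeps its state. By induction, $D(t)=1$ for all $t$.
\end{IEEEproof}

\section{A Safety Condition on Arbitrary Graphs}\label{sec:safety}

We now prove part (iii) of Theorem~\ref{thm:main} in a stronger form, without Assumption~\ref{as:robust}. The proof in \cite{SG} uses consensus to ensure that all regular nodes have positive subgradients at the same time. This can be avoided by treating each node separately: if its average is large then its subgradient pushes it down, and otherwise it is already low enough.

\begin{theorem}\label{thm:safety}
Let $\G$ be any graph and $\A$ any $F$-local set of Byzantine nodes. Suppose that each regular function has a minimizer, and that the regular nodes run the LF dynamics \eqref{eq:LF} with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Then \eqref{eq:safe} holds for all $v_i\in\R$.
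\end{theorem}

\begin{IEEEproof}
By the symmetry $x\mapsto-x$, it suffices to prove the upper bound, and we may assume $\overline{M}<\infty$. Fix $\epsilon>0$, let $c=\overline{M}+\epsilon$, and choose a minimizer $x_i^*$ of each regular function $f_i$. Since $c$ exceeds all of their minimizers,
$$
\gamma\triangleq\min_{v_i\in\R}\frac{f_i(c)-f_i(x_i^*)}{c-x_i^*}>0.
$$
By convexity, every subgradient of $f_i$ on $[c,\infty)$ is at least $\gamma$.

Choose $T$ with $L\alpha_t\le\epsilon$ for all $t\ge T$, and consider a regular node $v_i$ at such a time-step. If $y_i(t)\ge c$, then $x_i(t+1)\le M(t)-\gamma\alpha_t$, because $y_i(t)\le M(t)$ by Lemma~\ref{lem:update}. If $y_i(t)<c$, then $x_i(t+1)\le c+\epsilon$. Thus
$$
M(t+1)\le\max\{M(t)-\gamma\alpha_t,\;c+\epsilon\},
$$
and by induction on $t\ge T$,
$$
M(t)\le\max\Big\{M(T)-\gamma\sum_{s=T}^{t-1}\alpha_s,\;c+\epsilon\Big\}.
$$
The sum diverges, so $M(t)\le\overline{M}+2\epsilon$ for all large $t$. Since $\epsilon$ is arbitrary, the result follows.
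\end{IEEEproof}

An $F$-total set of malicious nodes is in particular an $F$-local set of Byzantine nodes. Theorem~\ref{thm:safety} thus covers both cases of Assumption~\ref{as:robust}, and the proof of Theorem~\ref{thm:main} is complete.

\section{Directions for Future Research}\label{sec:future}

We derived the guarantees of the LF dynamics from two independent one-step inequalities. Robustness of the graph is used only for consensus, while convexity and the divergence of $\sum_t\alpha_t$ are used only for safety. Two questions about the Lyapunov function $W$ remain. First, the constant $C$ grows exponentially with $N$ when $\eta<1$, because Proposition~\ref{prop:gap} gains only one rank at a time. It would be useful to identify sparse graphs on which many ranks are gained at once. Second, $W$ relies on the order of the real line, and we do not know an analogue for vector-valued filters that do not act coordinate by coordinate.

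\end{document}
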